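# When Does the Pairwise Local Gaussian Partial Correlation Vanish?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local Gaussian partial correlation (LGPC) has been proposed as a characterization of conditional independence outside the Gaussian family. We ask for which distributions it is zero. We treat the pairwise version with a scalar conditioning variable, in the zero-bandwidth limit, with local correlations that are locally bounded away from ±1. Suppose that the pair copulas have positive $C^2$ densities with power exponents at the edges of the unit square, as the common smooth families do. Then the LGPC of two dependent variables can vanish identically only if all three pair copulas are Gaussian. The same conclusion holds for every other constant value in $(-1,1)$. The edge condition cannot be dropped. Using null controllability of the heat equation, we construct a smooth non-constant function $b$ such that $b(Y)Y+\sqrt{1-b(Y)^2}\,\varepsilon$ is standard normal for independent standard normal $Y$ and $\varepsilon$. This yields a smooth distribution with zero LGPC and no Gaussian pair.

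## 1 Introduction

For jointly Gaussian variables, $X_1$ and $X_2$ are independent given $X_3$ exactly when $\rho_{12}=\rho_{13}\rho_{23}$. Outside the Gaussian family this equivalence breaks down (Baba, Shibata, and Sibuya 2004). Conditionally independent variables can even have a partial correlation arbitrarily close to one (Spanhel and Kurz 2016).

Otneim and Tjøstheim (2019) propose to restore the equivalence by replacing each correlation with a local Gaussian correlation (Tjøstheim and Hufthammer 2013). Their Property 3 states that the resulting function, the LGPC, is identically zero if and only if conditional independence holds, for densities of a certain locally Gaussian form. Their Property 2 states that it is constant for Gaussian vectors. The local Gaussian approach has since been surveyed by Tjøstheim, Otneim, and Støve (2022), implemented by Otneim (2021), and studied with adaptive bandwidths by Deep and Deep (2026). To our knowledge, nobody has asked which distributions actually have zero LGPC.

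We answer this for the pairwise LGPC with a scalar conditioning variable. Under the regularity conditions of Section 2, and apart from one degenerate case, the three pair copulas must be Gaussian. Localization therefore adds no regular, non-degenerate case of conditional independence to those that the ordinary partial correlation of normal scores already recognizes.

A zero LGPC forces each local correlation to be a product $a(x)b(y)$, which still leaves two free functions. The main work is to show that the normal margins force both to be constant. This depends on the tails, and we construct a smooth counterexample when the tail condition is removed.

The underlying question is whether a normal law can be a non-trivial mixture of normal laws along a particular kind of curve. Mixtures over both mean and variance are not identifiable in general (Teicher 1960). The positive results of Bruni and Koch (1985) and Ritov (2025) require bounded means, and ours are unbounded. A rigidity theorem of a similar flavor, for Brownian stopping times, is due to de Meyer et al. (2002).

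Section 2 gives the definitions and Section 3 the characterizations. Examples follow in Section 4 and consequences for testing in Section 5. The longer proofs are in the Appendix.

## 2 Local correlation and local partial correlation

### 2.1 Definition

Let $(X_1,X_2,X_3)$ have a density, and put $Z_i=\Phi^{-1}(F_i(X_i))$. Write $\phi$ and $\gamma$ for the standard normal density and distribution. The standard bivariate normal density with correlation $r$ is $\psi(x,y;r)=\phi(x)\phi(y)k(x,y;r)$, where

$$
k(x,y;r)=\frac1{\sqrt{1-r^2}}\exp\left\{-\frac{r^2x^2-2rxy+r^2y^2}{2(1-r^2)}\right\}.
$$

Its score is $\partial_r\log\psi=\Pi(x,y,r)/(1-r^2)^2$, with

$$
\Pi(x,y,r)=r(1-r^2)+xy(1+r^2)-r(x^2+y^2).
$$

Let $f$ be the density of a pair $(Z_i,Z_j)$. The population local likelihood equation (Hjort and Jones 1996) sets a kernel average of $(f-\psi)\,\partial_r\log\psi$ equal to zero. Suppose that $f$ is continuous and the kernel has compact support. As the bandwidth shrinks, every limit point $\rho(x,y)\in(-1,1)$ of the solutions satisfies

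$$
\Pi\big(x,y,\rho(x,y)\big)\,\big\{f(x,y)-\psi\big(x,y;\rho(x,y)\big)\big\}=0. \tag{1}
$$

We call a Borel function $\rho$ a *local correlation* of $f$ if it satisfies (1) almost everywhere and is bounded away from $\pm1$ on bounded sets. We do not assume that $\rho$ is continuous or unique, or that $f=\psi(\cdot\,;\rho)$.

Every positive continuous $f$ has a local correlation. Indeed, $\Pi$ changes sign in $r$ when $|x|\ne|y|$ or $x=y=0$, and $f-\psi$ does so at the remaining points. A sign change persists in a neighborhood, so we may take a root of least modulus.

Given local correlations of the three pairs, the LGPC of Otneim and Tjøstheim (2019, eq. 9) is

$$
\alpha(x,y,w)=\frac{\rho_{12}(x,y)-\rho_{13}(x,w)\rho_{23}(y,w)}{\sqrt{1-\rho_{13}^2(x,w)}\sqrt{1-\rho_{23}^2(y,w)}}. \tag{2}
$$

It is the target of the pairwise estimator in their Section 4.1.2. Their fully trivariate fit has a different target, which we do not study.

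### 2.2 Regular pairs

A pair with density $f$ on the $z$-scale is *regular* if the following hold:

1. The density $f$ is positive and twice continuously differentiable.
2. For every $y$, both $x^{-2}\log f(x,y)$ and $x^{-2}\log f(y,x)$ have limits, possibly infinite, as $x\to\infty$ and as $x\to-\infty$.

Since $\log\Phi(x)\sim-x^2/2$ as $x\to-\infty$, Condition 2 asks that the copula density $c$ have an exponent $\lim_{u\to0}\log c(u,v)/\log u$, and likewise at the other three edges. Regular variation at the edges is sufficient. The non-singular Gaussian, $t$, Frank and Gumbel copulas are regular. So are the Clayton copulas with positive parameter, and finite mixtures of all of these.

## 3 Distributions with constant LGPC

The characterizations rest on a bivariate result.

**Theorem 1.** *If a regular pair has a local correlation of the form $\rho(x,y)=a(x)b(y)$, then $\rho$ is almost everywhere constant and the pair is bivariate normal.*

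*Proof.* See Section 7.1.

**Theorem 2.** *Let $(Z_1,Z_3)$ and $(Z_2,Z_3)$ be regular. There are local correlations for which $\alpha=0$ almost everywhere if and only if one of the following holds:*

- **(G)** *All three pairs are bivariate normal, with correlations satisfying $r_{12}=r_{13}r_{23}\neq0$.*
- **(D)** *$Z_1$ and $Z_2$ are independent, and for almost every $w$ at least one of them is standard normal conditionally on $Z_3=w$.*

*Proof.* For fixed $r$, the polynomial $\Pi(\cdot,\cdot,r)$ is non-zero almost everywhere. By (1), therefore, $f=\psi(\cdot\,;r)$ almost everywhere on any set where $\rho=r$.

Suppose that $\rho_{12}(x,y)=\rho_{13}(x,w)\rho_{23}(y,w)$ almost everywhere, and first that $\rho_{12}$ is not null. Fixing a suitable $w$ gives $\rho_{12}=a(x)b(y)$. The factors of a non-zero product are unique up to a scalar, so there is a Borel function $c\neq0$ with

$$
\rho_{13}(x,w)=a(x)c(w),\qquad \rho_{23}(y,w)=b(y)/c(w). \tag{3}
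$$

Theorem 1 makes both constant. Then $\rho_{12}$ is constant too, and (G) follows.

If $\rho_{12}$ is null, then for almost every $w$ one of $\rho_{13}(\cdot,w)$ and $\rho_{23}(\cdot,w)$ is null. This gives (D).

Conversely, use the constant correlations under (G). Under (D), take $\rho_{12}=0$, and take $\rho_{i3}(\cdot,w)=0$ whenever $Z_i$ is standard normal given $Z_3=w$. ∎

For other constants the degenerate case disappears, which gives a converse to Property 2 at the level of pairs.

**Theorem 3.** *Let all three pairs be regular. If $\alpha$ is almost everywhere equal to a constant $\alpha_0$ with $0<|\alpha_0|<1$, then all three pairs are bivariate normal.*

*Proof.* See Section 7.2.

Property 3 is stated for densities of the form

$$
f_Z(z)=|2\pi R(z)|^{-1/2}\exp\{-\tfrac12z^TR(z)^{-1}z\},\qquad R(z)=\{\rho_{ij}(z_i,z_j)\}. \tag{4}
$$

One could read the entries of the correlation matrix $R(z)$ as free functions, with no assumed link to the bivariate margins. That reading gives the same answer.

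**Proposition 1.** *Let $Z$ have standard normal margins and a density (4) whose off-diagonal entries are continuous and bounded away from $\pm1$. Suppose that $(Z_1,Z_3)$ and $(Z_2,Z_3)$ are regular and that $\rho_{12}\not\equiv0$. If (2), computed from these entries, is identically zero, then $Z$ is Gaussian.*

*Proof.* See Section 7.3.

## 4 Examples

### 4.1 A regular Markov chain

Let $Z_1$ and $Z_2$ be independent given $Z_3$, each joined to $Z_3$ by the copula density $\frac12+\frac12k(\cdot\,;0.8)$. We have the identity

$$
\int k(x,w;r)\,k(y,w;r')\,\gamma(dw)=k(x,y;rr'), \tag{5}
$$

so $(Z_1,Z_2)$ has copula density $\frac34+\frac14k(\cdot\,;0.64)$. By Theorem 2, no choice of local correlations makes the LGPC vanish. At the origin, for example, the positive solutions of $f=\psi$ are $\rho_{13}=\rho_{23}=\sqrt7/4$ and $\rho_{12}\approx0.368$. They give $\alpha\approx-0.12$.

### 4.2 Non-Gaussian distributions with zero LGPC

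Call a bounded Borel function $b$ *neutral* if

$$
\int\phi\big(y-sb(y)\big)\,dy=1\quad\text{for all real }s. \tag{6}
$$

Constants are neutral. If $b$ is neutral, so are its scalar multiples and $b(-\,\cdot)$.

Let $Y$ and $\varepsilon$ be independent standard normal variables, and let $H_n$ be the Hermite polynomials. Expanding in $s$ shows that (6) is equivalent to

$$
\mathrm E\,b(Y)^nH_n(Y)=0\quad\text{for all }n\ge1. \tag{7}
$$

When $|b|\le1$, moment generating functions show that it is also equivalent to

$$
W=b(Y)Y+\sqrt{1-b(Y)^2}\,\varepsilon\sim\mathcal N(0,1). \tag{8}
$$

Neutrality thus says that an autoregression with state-dependent coefficient $b$ preserves the standard normal law.

Let $\beta$ be neutral with $\sup|\beta|<1$. By (8), $x\mapsto k(x,w;\beta(x))\phi(x)$ is a density for every $w$. Take $Z_3$ standard normal and, given $Z_3=w$, draw $Z_1$ and $Z_2$ independently from this density. All margins are standard normal. By (5), the pairs have densities $\psi(\cdot\,;\rho_{ij})$ with

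$$
\rho_{13}=\beta(x),\qquad\rho_{23}=\beta(y),\qquad\rho_{12}=\beta(x)\beta(y), \tag{9}
$$

and so $\alpha\equiv0$.

Any even function with values $\pm1$ satisfies (8). Taking $\beta$ to be half of a non-constant step function of this kind shows that Condition 1 cannot be dropped. It is much harder to show the same for Condition 2.

**Theorem 4.** *There is a non-constant neutral $C^\infty$ function $b:\mathbb R\to[e^{-2},1)$. With $\beta=b/2$, the construction (9) gives a positive $C^\infty$ density for which $Z_1\perp Z_2\mid Z_3$ and $\alpha\equiv0$, although none of the three pairs is bivariate normal.*

*Proof.* See Section 7.4.

## 5 Consequences for testing conditional independence

The test of Otneim and Tjøstheim (2019, Section 5.2), taken over the whole sample space, estimates $\mathrm E\,h(\alpha(Z))$. Let $h$ be non-negative and zero only at the origin.

**Corollary 1.** *Suppose that $X_1$ and $X_2$ are dependent, but independent given $X_3$, and that $(Z_1,Z_3)$ and $(Z_2,Z_3)$ are regular. Unless the copula of $(X_1,X_2,X_3)$ is Gaussian, $\mathrm E\,h(\alpha(Z))>0$ for every choice of local correlations.*

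*Proof.* The density $f_{13}f_{23}/\phi$ of $Z$ is positive, so a zero expectation gives $\alpha=0$ almost everywhere. Case (D) is excluded by dependence. In case (G) this density is Gaussian. ∎

In all the null designs of their Section 5.3, $X_2$ is independent of every other variable. Those simulations therefore do not cover the situation of Corollary 1. The corollary concerns the population statistic, and it does not determine the level of the bootstrap test.

Two consequences hold for $p$ variables. Here the LGPC is the ordinary partial correlation computed from the matrix $R(z)$ of pairwise local correlations, assumed positive definite.

**Corollary 2.** *Let all pairs be regular.*

1. *Suppose that $\rho_{ij}=0$ for $3\le i<j\le p$. If the LGPC of $Z_1$ and $Z_2$ given the rest is zero almost everywhere, then $(Z_1,Z_2)$ is bivariate normal.*
2. *Fix a tree on $p\geq3$ vertices, and suppose that no pair is independent. If the LGPC given the rest is zero almost everywhere for every non-adjacent pair, then all pairs are bivariate normal.*

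*Proof.* In the first case $\rho_{12}=\sum_{j\ge3}\rho_{1j}(z_1,z_j)\rho_{2j}(z_2,z_j)$, so the $j$th term cannot depend on $z_j$. Each term is null or factorizes as in (3). Hence each term is constant by Theorem 1.

In the second case $\mathcal N(0,R(z))$ is Markov on the tree, so $\rho_{ij}$ is the product of the correlations along the path from $i$ to $j$. Every edge lies on a path of length two, and Theorem 1 applies through (3). ∎

## 6 Conclusion and outlook

For dependent variables with regular pairs, a zero pairwise LGPC given a scalar variable is a statement of Gaussianity. Structure in such a dependence map can therefore come from non-Gaussian pair copulas alone, even when conditional independence holds.

Two questions remain open. We do not know whether Theorem 1 holds for densities that are merely positive and continuous and satisfy Condition 2. Also, for a general conditioning vector, a zero LGPC forces $\rho_{12}$ to have rank at most $p-2$, and we do not know whether regularity then forces it to be constant.

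## 7 Appendix

Let $P_tg(x)=\int k(x,y;e^{-t})g(y)\,\gamma(dy)$ be the Ornstein–Uhlenbeck semigroup. Its generator $L=\partial_y^2-y\partial_y$ is symmetric for the inner product $\langle\cdot,\cdot\rangle$ of $L^2(\gamma)$, and $LH_n=-nH_n$.

### 7.1 Proof of Theorem 1

If $\rho$ is null, (1) gives $f=\psi(\cdot\,;0)$. We therefore assume that neither $a$ nor $b$ is null. We show in turn that the representation of $f$ is exact, that the factors are continuous and smooth away from their zeros, that they are neutral, and that they are constant.

**Lemma 1.** *We have $f(x,y)=\psi(x,y;a(x)b(y))$ almost everywhere.*

*Proof.* Fix $x\neq0$ and put $E_x=\{y:\Pi(x,y,a(x)b(y))=0\}$. If $a(x)=0$, then $E_x=\{0\}$.

As a quadratic in $y$, $\Pi$ has coprime coefficients in $\mathbb C[r]$ and discriminant $(1-r^2)\{x^2(1-r^2)+4r^2\}$. The discriminant has a simple zero at $r=1$, so $\Pi$ is irreducible in $\mathbb C[y,r]$. For $a=a(x)\ne0$, the polynomial

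$$
\Pi(x,y,av)=xy+a(1-x^2)v-avy^2+a^2xv^2y-a^3v^3
$$

is therefore irreducible in $(y,v)$. The ratios of its coefficients determine $a^2$ and $a/x$, and hence $|x|$.

By Bézout's theorem, $E_x\cap E_{x'}$ is finite when $|x|\ne|x'|$. So only countably many $E_x$ have positive measure. The claim follows from Fubini's theorem and (1). ∎

**Lemma 2.** *The functions $a$ and $b$ have continuous versions, which are $C^2$ wherever they are non-zero.*

*Proof.* After changes on null sets, $|a(x)b(y)|$ is bounded away from one on every bounded set. Put

$$
\omega(x)=\big(a(x)^2,\,xa(x)\big),\qquad (U,V)=\big(b(y)^2,\,yb(y)\big),
$$

and let $q(x,y)=\log\{f(x,y)/(\phi(x)\phi(y))\}$. Lemma 1 says that $q(x,y)=\ell(\omega(x);U,V)$ almost everywhere, where

$$
\ell(S,T;U,V)=-\tfrac12\log(1-SU)-\frac{T^2U+SV^2-2TV}{2(1-SU)}.
$$

Direct differentiation gives

$$
\ell_T=\frac{V-TU}{1-SU},\qquad 2\ell_S=\frac U{1-SU}-\ell_T^2. \tag{10}
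$$

*Step 1: $\omega$ has a continuous version.* Call $x$ good if the identity for $q(x,y)$ holds for almost every $y$. Fix any $x$, and let $(S,T)$ be a limit of $\omega(x_n)$ along good points $x_n\to x$ with $x_n\ne x$. Then $T^2=Sx^2$.

Along a subsequence, the direction of $(x_n-x,\ \omega(x_n)-(S,T))$ converges to a unit vector $(\lambda,\mu,\nu)$. For almost every $y$ we obtain

$$
q(x,y)=\ell(S,T;U,V),\qquad\lambda\,\partial_xq(x,y)=\mu\ell_S+\nu\ell_T. \tag{11}
$$

If $S>0$, then $(\mu,\nu)\neq0$. Otherwise $\omega(x_n)-(S,T)=o(|x_n-x|)$, and the formula $|x|=|T|/\sqrt S$ would give $|x_n|-|x|=o(|x_n-x|)$, which is false.

Suppose that there are two such limits at $x$, with $S_1>S_2$. The four rational functions $\ell_S(S_i,T_i;\cdot)$ and $\ell_T(S_i,T_i;\cdot)$ are linearly independent, as one sees in (10) from the coefficients of $V^2$ and then of $V$. If $\lambda_2=0$, the second equation of (11) is a non-trivial linear relation between their values. If $\lambda_2\neq0$, eliminating $\partial_xq$ gives one. In either case $(U,V)$ lies on a fixed algebraic curve for almost every $y$.

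The first equation of (11) gives in addition

$$
\log\frac{1-S_1U}{1-S_2U}=\mathcal R(U,V), \tag{12}
$$

where $\mathcal R$ is rational and is quadratic in $V$ with non-zero leading coefficient. Each $U$ thus admits at most two values of $V$.

Apart from finitely many values of $U$, the algebraic curve consists of finitely many graphs of analytic algebraic functions $V(U)$. The left side of (12) is not algebraic, so (12) has only isolated solutions on each graph. Only countably many points $(U,V)$ remain. Each of them with $U>0$ determines $y^2=V^2/U$. Hence $b$ is null, a contradiction.

It follows that $S_1=S_2$ and $T_1=\pm T_2$. If $T_1=-T_2$, then (11) gives $T_1V=0$ almost everywhere, so $T_1=T_2=0$.

Thus $\omega$ has a limit along the good points at every $x$. This limit is a continuous function, equal to $\omega$ at all but countably many good points. The same holds for $(U,V)$. We pass to these versions. Then $q=\ell$ everywhere, $|a|$ and $|b|$ are continuous, and $a$ and $b$ are continuous away from the origin. Both are bounded because $|ab|<1$.

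*Step 2: $\omega$ is $C^2$.* Fix $x$ and put $(S,T)=\omega(x)$. It suffices to show that $\ell_S$ and $\ell_T$ are linearly independent as functions of $y$. For then two values $y_1,y_2$ give a non-singular Jacobian, and the inverse function theorem expresses the continuous function $\omega$, near $x$, as a smooth function of $q(\cdot,y_1)$ and $q(\cdot,y_2)$.

Suppose that $\mu\ell_S+\nu\ell_T\equiv0$ with $(\mu,\nu)\ne0$. Put $d=\sqrt{1-Sb^2}$ and $\eta=(y-Tb)/d$. Where $b\ne0$, (10) gives

$$
\mu b(1-\eta^2)+2\nu d\eta=0. \tag{13}
$$

First take $x=0$, so that $T=0$, and let $J$ be a component of $\{y\neq0:b(y)\ne0\}$. At each endpoint $y_*$ of $J$, finite or infinite, we have $\eta\to y_*$. Hence $\eta(J)\supseteq J$.

If $\mu=0$ or $\nu=0$, then (13) makes $\eta$ constant on $J$, which is impossible. If $\mu\nu\neq0$, then (13) shows that $\eta$ avoids $0$ and $\pm1$, and so does $J$. Then $J$ has a finite endpoint $y_*\neq0$. There $b\to0$, and (13) gives $2\nu y_*=0$, a contradiction.

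So $xa(x)$ is differentiable at zero, and $a$ extends continuously to $\mathbb R$. By symmetry, so does $b$. For general $x$, now let $J$ be a component of $\{b\ne0\}$. Since $b$ vanishes at the finite endpoints, we again have $\eta\to y_*$ at both ends, and the same argument applies. ∎

The next proof stops a martingale at a barrier of the kind introduced by Root (1969). The weight $m$ is needed only for Proposition 1.

**Lemma 3.** *Let $a$ and $b$ be continuous and not identically zero, with $|a(x)b(y)|<1$ everywhere. Let $0\le m\in L^1(\gamma)$, and suppose that*

$$
\int k\big(x,y;a(x)b(y)\big)\,m(y)\,\gamma(dy)=1\quad\text{for almost every }x.
$$

*Then $\int\phi(y-sb(y))\,m(y)\,dy=1$ for every real $s$.*

*Proof.* By rescaling, we may assume that $\sup|b|=1$, that $|a|\le1$, and that $a$ is positive somewhere. The finite measure

$$
\int\mathcal N\big(b(y)y,\,1-b(y)^2\big)\,m(y)\,\gamma(dy)
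$$

has a density $g$ with respect to $\gamma$. For $0<r=e^{-t}<1$,

$$
F(r,x):=P_tg(x)=\int k\big(x,y;rb(y)\big)\,m(y)\,\gamma(dy).
$$

This function is jointly continuous, and analytic in $x$. By assumption and continuity, $F(a(x),x)=1$ whenever $0<a(x)<1$. If $a$ takes the value one, then $|b|<1$ everywhere, and the assumption gives $g=1$ almost everywhere on $\{a=1\}$.

Choose $t$ with $e^{-t}<\sup a$, and let $(\xi_u)$ be the stationary Ornstein–Uhlenbeck process. Define

$$
\sigma=\inf\{u\ge0:a(\xi_u)\le e^{u-t}\}\le t.
$$

On the event $\{a(\xi_0)>e^{-t}\}$, continuity gives $a(\xi_\sigma)=e^{\sigma-t}$. By the strong Markov property, $\mathrm E[g(\xi_t)\mid\mathcal F_\sigma]$ then equals $F(a(\xi_\sigma),\xi_\sigma)$ if $\sigma<t$, and $g(\xi_t)$ if $\sigma=t$. In both cases it equals one almost surely.

Conditioning on $\xi_0$ shows that $P_tg=1$ on the non-empty open set $\{a>e^{-t}\}$, and hence everywhere by analyticity. Characteristic functions now give $g=1$. The moment generating function of the measure $g\gamma$ yields the claim. ∎

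**Lemma 4.** *Let $b$ be a continuous neutral function that is twice differentiable wherever it is non-zero. If $|b|$ has limits at $\pm\infty$, then $b$ is constant.*

*Proof.* Suppose not, and rescale so that $\sup|b|=1$. There is a compact interval $J$ of positive length on which $|b|\le\beta<1$. The supremum is either attained or is one of the two limits.

*Case 1: the supremum is attained.* We may assume that $b(y_0)=1$. Put $\sigma=\sqrt{1-b^2}$ and $\kappa=\sqrt{-b''(y_0)}$. As $u=y-y_0\to0$,

$$
\sigma(y)=\kappa|u|+o(|u|),\qquad b(y)y-y_0=u+O(u^2).
$$

By (8), $\Pr(|W-y_0|\le\delta)/(2\delta)\to\phi(y_0)$ as $\delta\to0$.

If $\kappa>0$, Fatou's lemma bounds this limit from below by

$$
\int_{\{\sigma>0\}}\frac1{\sigma(y)}\,\phi\!\left(\frac{y_0-b(y)y}{\sigma(y)}\right)\gamma(dy).
$$

The integrand is asymptotic to $\phi(1/\kappa)/(\kappa|u|)$, so the integral is infinite, a contradiction.

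If $\kappa=0$, then $|W-Y|\le o(\delta)(1+|\varepsilon|)$ uniformly on $\{|Y-y_0|\le\delta\}$. This event alone contributes $2\delta\phi(y_0)(1+o(1))$ to the probability. The disjoint event $\{Y\in J\}$ contributes at least a further $c\delta$ with $c>0$, again a contradiction.

*Case 2: the supremum is a limit.* By symmetry we may assume that $b(y)\to1$ as $y\to\infty$. Choose $R$ to the right of $J$ such that $b\ge1/2$ on $[R,\infty)$. For $s>0$ put

$$
G(s)=\int_R^\infty\!\int_{b(y)}^1\phi(y-sv)\,\frac{dv}v\,dy\ \ge0.
$$

For each $v<1$ the set $\{y\ge R:b(y)<v\}$ is bounded. Dominated convergence therefore gives $G(s)\to0$ as $s\to\infty$. On the other hand, (6) gives

$$
\begin{aligned}
sG'(s)&=\int_R^\infty\big\{\phi(y-s)-\phi(y-sb(y))\big\}\,dy\\
&=\int_{-\infty}^R\phi(y-sb(y))\,dy-\Phi(R-s)\\
&\ge|J|\,\phi\big(\max_J|y|+\beta s\big)-\Phi(R-s).
\end{aligned}
$$

This is positive for large $s$ because $\beta<1$. A non-negative function that is eventually strictly increasing cannot tend to zero. ∎

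We can now prove the theorem. By Lemmas 1 and 2, $f=\psi(\cdot\,;ab)$ everywhere, with continuous factors and $|ab|<1$. The first margin is standard normal, so Lemma 3 with $m=1$ shows that $b$ is neutral. For fixed $x$, and uniformly in $|r|<1$,

$$
-2y^{-2}\log\psi(x,y;r)=\frac{1+o(1)}{1-r^2}\qquad\text{as }|y|\to\infty. \tag{14}
$$

Taking $x$ with $a(x)\ne0$, Condition 2 shows that $|b|$ has limits at $\pm\infty$. Lemma 4 makes $b$ constant, and the same argument applies to $a$. ∎

### 7.2 Proof of Theorem 3

Put $D=\operatorname{diag}(1,\alpha_0)$ and

$$
\theta_w(x)=\Big(\rho_{13}(x,w),\ \sqrt{1-\rho_{13}^2(x,w)}\Big)^T.
$$

Define $\eta_w(y)$ in the same way from $\rho_{23}$. Then (2) reads

$$
\rho_{12}(x,y)=\theta_w(x)^TD\,\eta_w(y). \tag{15}
$$

We restrict $w$ to a set of full measure on which $w\ne0$ and on which (1) and (15) hold almost everywhere in the other variables.

If $\theta_w$ takes at most two values almost everywhere, then it is constant. Indeed, $\Pi(\cdot,w,r)$ is a non-zero polynomial for each $r$. So by (1) and continuity, $\log f_{13}(\cdot,w)$ agrees at each point with one of two distinct quadratics. A $C^2$ function cannot switch between them. The same applies to $\eta_w$.

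Suppose that some $\theta_w$ or $\eta_w$ is constant. Then $\rho_{12}$ depends on one argument only, and it is constant by Theorem 1. For every $w$, (15) now confines each of $\theta_w$ and $\eta_w$ to the intersection of a line with the unit circle, so both are constant. Thus $\rho_{13}$ and $\rho_{23}$ depend only on $w$, and Theorem 1 gives the conclusion.

Otherwise no non-zero linear or quadratic form vanishes almost everywhere on any $\theta_w$ or $\eta_w$, because such a form has at most two zeros on the open upper semicircle. The kernel (15) then has rank two. Fixing $w_0$, we have

$$
\theta_w=M\theta_{w_0},\qquad\eta_w=N\eta_{w_0},\qquad M^TDN=D,
$$

for matrices $M$ and $N$ that depend on $w$. These are identities between unit vectors, so $M$ and $N$ are orthogonal.

It follows that $MD^2M^T=D^2$. Since $\alpha_0^2\neq1$, the matrix $M$ is diagonal. Then $\rho_{13}(x,w)=M_{11}(w)\rho_{13}(x,w_0)$ is a product, and hence constant by Theorem 1. This contradicts the case assumption. ∎

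### 7.3 Proof of Proposition 1

The factorization (3) holds with continuous factors, and (4) becomes

$$
f_Z=\phi(x)\phi(y)\phi(w)\,k(x,w;\rho_{13})\,k(y,w;\rho_{23}).
$$

For $i=1,2$ put $m_i(w)=\int k(x,w;\rho_{i3}(x,w))\,\gamma(dx)$. These functions lie in $L^1(\gamma)$ because the entries are bounded away from $\pm1$.

Normality of $Z_3$ gives $m_1m_2=1$. Normality of $Z_1$ is the hypothesis of Lemma 3 with weight $m_2$, and $s=0$ gives $\int m_2\,d\gamma=1$. Likewise $\int m_1\,d\gamma=1$. Hence $\int(\sqrt{m_1}-\sqrt{m_2})^2\,d\gamma=0$, and $m_1=m_2=1$.

The pairs $(Z_i,Z_3)$ therefore have densities $\psi(\cdot\,;\rho_{i3})$, and Theorem 1 makes $R(z)$ constant. ∎

### 7.4 Proof of Theorem 4

We look for $b=e^{-\tau}$ with $0<\tau\le2$. For a bounded function $D$ on $[0,2]\times\mathbb R$ and $n\ge1$, put

$$
\Lambda_n(D)=\int_0^2e^{-nt}\langle D(t,\cdot),H_n\rangle\,dt.
$$

Then $\Lambda_n(1\{\tau(y)\le t\})=n^{-1}\mathrm E\,b(Y)^nH_n(Y)$. By (7), we must make all of these vanish. We will use the identity

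$$
e^{-nt}\big\langle(\partial_t+L)V,H_n\big\rangle=\frac d{dt}\Big(e^{-nt}\langle V,H_n\rangle\Big). \tag{16}
$$

We first solve the problem with a randomized $\tau$. We then remove the randomization on one block of $y$-values at a time by rapid oscillation, as in the theory of relaxed controls (Young 1969). Each error is cancelled exactly by a correction further out in the tails.

The corrections come from the following form of null controllability. Its power series construction is due to Jones (1977) and Littman (1978); see also Martin, Rosier, and Rouchon (2014).

**Lemma 5.** *Let $0<\delta\le1/8$ and $R>0$. There is a constant $C$ with the following property. For each continuous $h$ with $\|h\|_*=\sup_x(1+|x|)|h(x)|<\infty$, there is a smooth function $Q$, vanishing outside $[\delta,2\delta]\times\{|y|\ge R\}$, such that*

$$
|\partial_tQ|\le C\|h\|_*,\qquad\Lambda_n(Q)=e^{-3n\delta}\langle h,H_n\rangle\quad(n\ge1).
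$$

*Proof.* For $t<3\delta$, use the coordinates $s=\frac12(1-e^{-2(3\delta-t)})$ and $\xi=e^{-(3\delta-t)}y$. They turn $(\partial_t+L)v=0$ into the heat equation $v_s=v_{\xi\xi}$. Let

$$
v=P_{3\delta-t}h=\mathrm E\,h(\xi+\sqrt{2s}\,\varepsilon).
$$

Choose a cutoff $\chi(s)$ of Gevrey order $3/2$ that equals zero for $t\le\delta$ and one for $t\ge2\delta$. Put $A_0(s)=\chi v|_{\xi=0}$ and $A_1(s)=\chi v_\xi|_{\xi=0}$.

The traces of $v$ and $v_\xi$ at $\xi=0$ are holomorphic in $\operatorname{Re}s>0$ and locally bounded by a multiple of $\|h\|_\infty$. Hence $|A_i^{(j)}|\le C^{j+1}(j!)^{3/2}\|h\|_\infty$ on compact subsets of $s>0$. The series

$$
\tilde v=\sum_{j\ge0}\left\{A_0^{(j)}(s)\frac{\xi^{2j}}{(2j)!}+A_1^{(j)}(s)\frac{\xi^{2j+1}}{(2j+1)!}\right\}
$$

therefore converges locally uniformly with all its derivatives, each locally bounded by a multiple of $\|h\|_\infty$. It solves the heat equation, vanishes for $t\le\delta$, and equals $v$ for $t\ge2\delta$.

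Take $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta=1$ on $[-R,R]$, and set

$$
V=\zeta(y)\tilde v+(1-\zeta(y))\chi v,\qquad Q=(\partial_t+L)V.
$$

Extend $Q$ by zero for $t\geq3\delta$. It has the stated support, and (16) gives the stated moments.

On the support of $\zeta$, the bound on $\partial_tQ$ follows from the local estimates. Elsewhere $\partial_tQ=\chi_{tt}v-\chi_tLv$. Differentiating the Gaussian kernel shows that $|v|$, $|v_{yy}|$ and $|yv_y|$ are at most $C\|h\|_*$ for $t\in[\delta,2\delta]$. ∎

*Step 1: a randomized solution.* Put $\tau_0(y)=1/\{2(1+y^2)\}$. Then

$$
L\tau_0=\frac{3y^2-1}{(1+y^2)^3}+\frac{y^2}{(1+y^2)^2}\le\frac12.
$$

Let $\theta=(t-\tau_0(y))_+$. Let $\chi_0(t)$ be smooth, equal to one on $[0,1]$ and to zero near $2$. For $\epsilon>0$ define

$$
F(t,y)=(t-1)_++\epsilon\,(\partial_t+L)(\chi_0\theta^4),\qquad g=\partial_tF.
$$

We have $F=0$ for $t\le\tau_0(y)$ and $F(2,y)=1$. By (16), $\Lambda_n(F)=0$ for all $n\geq1$. For $t<1$,

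$$
g=\epsilon\big\{12\theta^2(1-L\tau_0)+24\,\theta\,(\tau_0')^2\big\}\ge6\epsilon\theta^2. \tag{17}
$$

For $t>1$ we have $g=1+O(\epsilon)$ uniformly. Fix $\epsilon$ so small that $g\ge0$. Each $F(\cdot,y)$ is then a distribution function on $[\tau_0(y),2]$.

*Step 2: removing the randomization.* For $j\ge0$, let $B_j=\{j\le|y|<j+1\}$ and $\delta_j=\tau_0(j+1)/4$. Choose $R_j\ge j+1$ such that $\tau_0\le\delta_j/2$ for $|y|\ge R_j$. By (17), $g$ has a positive lower bound on

$$
\Omega_j=[\delta_j,2\delta_j]\times\{|y|\ge R_j\}.
$$

We construct inductively the restriction of $\tau$ to $B_j$ and a smooth function $Q_j$ supported in $\Omega_j$. Writing

$$
F_j=F+\sum_{i<j}Q_i,\qquad D_j=1_{B_j}(y)\big(F_j-1\{\tau(y)\le t\}\big),
$$

we require that

$$
|\partial_tQ_j|\le2^{-j-1}g,\qquad\Lambda_n(Q_j)=\Lambda_n(D_j)\quad(n\ge1). \tag{18}
$$

Suppose that this has been done for all $i<j$. By (18), $F_j$ is continuous and $F_j(\cdot,y)$ is a distribution function on $[\tau_0(y),2]$. For $y\in B_j$ and an integer $m$, let $\bar\tau_m(y)$ be its quantile at the level $\operatorname{frac}(my)$. Almost everywhere,

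$$
1\{\bar\tau_m(y)\le t\}=1\{\operatorname{frac}(my)\le F_j(t,y)\}.
$$

A Riemann sum argument shows that these indicators converge to $F_j$ in the weak-* topology of $L^\infty([0,2]\times B_j)$.

Approximate $\bar\tau_m$ within $1/m$ in $L^1(B_j)$ by a smooth function $\tau_m$ that takes values in $[4\delta_j,2]$ and equals $2$ near the integers. The errors $D_{j,m}=1_{B_j}(F_j-1\{\tau_m\le t\})$ are bounded by one, are supported in the compact set $K=[4\delta_j,2]\times\overline{B_j}$, and tend to zero in the weak-* topology. Put

$$
h_m(x)=\iint_Kk\big(x,y;e^{3\delta_j-t}\big)\,D_{j,m}(t,y)\,\gamma(dy)\,dt.
$$

Then $e^{-3n\delta_j}\langle h_m,H_n\rangle=\Lambda_n(D_{j,m})$.

As elements of $C(K)$, the kernels $(1+|x|)\,k(x,y;e^{3\delta_j-t})$ depend continuously on $x$ and tend to zero as $|x|\to\infty$. They form a relatively compact set, so $\|h_m\|_*\to0$.

Apply Lemma 5 to $h_m$ with $(\delta,R)=(\delta_j,R_j)$. Since $g$ is bounded below on $\Omega_j$, the resulting $Q_j$ satisfies (18) with $\tau=\tau_m$ on $B_j$ once $m$ is large. For $j=0$ we also take $m$ so large that $\tau_m\not\equiv2$, which is possible because the weak-* limit $F$ is not zero.

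*Step 3: conclusion.* The function $\tau$ is smooth, because it equals $2$ near every integer, and it is not constant. Since $Q_i$ vanishes for $y\in B_j$ when $i\ge j$,

$$
\sum_jD_j=F+\sum_jQ_j-1\{\tau(y)\le t\}.
$$

The $D_j$ are bounded by one and are carried by the disjoint blocks $B_j$, and $|Q_j|\le2^{-j-1}$. We may therefore apply $\Lambda_n$ term by term. By (18),

$$
\Lambda_n(1\{\tau(y)\le t\})=\Lambda_n(F)=0\qquad(n\ge1).
$$

Hence $b=e^{-\tau}$ is neutral.

Finally, suppose that one of the pairs in (9) were bivariate normal. Let its second argument tend to infinity through the integers, where $b=e^{-2}$. Then (14) would force $\beta^2$ to be constant, which it is not. ∎
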